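# A Short Competitive Analysis of Online Budgeted Matching with General Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Budgeted Matching (OBM) models the allocation of arriving requests to resources of limited capacity. Yang, Li, Wierman and Ren studied OBM with indivisible bids, each at most a fraction $\kappa$ of the bidder's budget. Their main theorem bounds the competitive ratio of a meta algorithm, MetaAd, through a dual construction and an expansion in the first $n$ derivatives of its discounting function. In this paper, we give a short proof that uses only the monotonicity of that function. The proof recovers the full theorem and shows that all higher-order terms and the Lipschitz remainder can be deleted from its bound. As by-products, we find the best discounting function for this analysis in closed form, and we extend the argument to fractional last matching.

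## 1 Introduction

Online Budgeted Matching (OBM) is a basic model for online advertising, virtual machine placement and revenue management. Queries arrive one at a time, and each may be assigned to one offline node, which pays its bid out of a fixed budget. The objective is the total payment. Most analyses assume either that bids are negligible relative to budgets, or that a node short of money may pay whatever it has left. The latter assumption is called Fractional Last Matching (FLM).

Yang, Li, Wierman and Ren [12] removed both assumptions. Their main result [12, Theorem 4.2] gives a competitive ratio for MetaAd, which discounts each bid by a function of the bidder's remaining budget. Its proof has two parts.

- *Dual construction.* A second procedure runs alongside MetaAd. It maintains dual variables, records the nodes that ever fail to afford a bid, and corrects their variables after the last round.
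- *Derivative expansion.* The dual objective contains a Riemann sum whose steps may be as long as $\kappa$. The sum is compared with an integral, the error is bounded by a Riemann sum of the derivative, and the process is repeated up to order $n$. The remainder is treated in two cases, one of which needs a Lipschitz constant.

The second part accounts for most of the proof and for all of the smoothness assumptions.

**Contributions:** We give a self-contained proof of this theorem (Theorem 4.1) with no auxiliary procedure and no expansion. It rests on one observation: money spent at budget level $z$ belongs to a match that began at level at least $z-\kappa$. Shifting the integrand by $\kappa$ therefore bounds the Riemann sum in one step, with no error left to expand. The resulting bound holds for every monotone discounting function, even a discontinuous one, and is at least as strong as that of [12] for every $n$. The entire proof is Appendix A.1. Two further results, not needed for that proof, optimize the discounting function (Corollary 4.2) and treat FLM (Theorem 4.3).

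## 2 Related Work

The study of online matching began with Karp, Vazirani and Vazirani [9]. In 2007, Mehta et al. [10] obtained the optimal ratio $1-1/e$ for OBM with small bids by discounting the bids. Primal-dual proofs followed in [1, 3]. Later work expresses such proofs through utilities and prices [4], or through certificates that need no linear program [6]; see the tutorial [11]. Recently, Kang and Udwani [8] used these certificates for general Lipschitz penalty functions, again with small bids.

For general bids with FLM, Huang, Zhang and Zhang [7] beat the ratio $1/2$ by randomization. Without FLM, the proof in [12] is the only one we know of the guarantee for MetaAd.

Our argument draws on several of these works. Its first inequality is the usual weak-duality step [1, 3], written in terms of prices as in [4]. Giving price one to nearly exhausted nodes, at a cost of $\phi(\kappa)/(1-\kappa)$, comes from [12]. The closest precedent for the shift is due to Golrezaei, Nazerzadeh and Rusmevichientong [5], whose ratio for inventory balancing with a concave penalty contains an integral shifted by one unit of stock. In their model every sale consumes exactly one unit. We apply a shift to unequal bids and show that it replaces the whole expansion of [12]. Finally, our optimized function solves a delay equation. A similar equation, also with a piecewise polynomial solution, appears in risk-sensitive online search [2].

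## 3 Problem Formulation

Each offline node $u$ in a finite set $\mathcal U$ has a budget $B_u>0$. In round $t=1,\dots,V$, a query arrives and reveals bids $w_{u,t}\ge 0$. The algorithm either skips it or matches it to a node $u$ whose remaining budget $b_{u,t-1}$ is at least $w_{u,t}$. That node then pays $w_{u,t}$.

We call $y_{u,t}=1-b_{u,t}/B_u$ the *load* of $u$ after round $t$, so $y_{u,0}=0$. We write $y_u=y_{u,V}$ for the final load. The total reward is
$$P=\sum_u B_uy_u .$$

The benchmark is the offline linear program
$$
P^*=\max\Big\{\sum_{u,t}w_{u,t}x_{u,t}\;:\;x\ge0,\quad \sum_u x_{u,t}\le1\ \ \forall t,\quad \sum_t w_{u,t}x_{u,t}\le B_u\ \ \forall u\Big\}. \tag{1}
$$
Its value is at least the reward of every offline matching.

**Definition 1 (Bid-budget ratio).** *An instance has bid-budget ratio at most $\kappa\in[0,1]$ if $w_{u,t}\le\kappa B_u$ for all $u$ and $t$.*

An algorithm achieves the **competitive ratio** $\eta(\kappa)$ if $P\ge\eta(\kappa)P^*$ on every such instance.

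## 4 MetaAd: A Short Analysis for OBM

### 4.1 The Meta Algorithm

MetaAd takes a nondecreasing discounting function $\phi:[0,1]\to[0,1]$. We work with the associated *price function*
$$f(y)=1-\phi(1-y),$$
denoted $\varphi$ in [12]. It is also nondecreasing, with values in $[0,1]$.

> **Algorithm 1 (MetaAd [12]).** In each round $t$:
>
> 1. Give node $u$ the score $s_{u,t}=w_{u,t}\,\phi(b_{u,t-1}/B_u)=w_{u,t}\big(1-f(y_{u,t-1})\big)$ if $b_{u,t-1}\ge w_{u,t}$, and the score $0$ otherwise.
> 2. If all scores are zero, skip the query. Otherwise match it to any node of largest score.

### 4.2 Competitive Analysis

For $y\in(0,1]$ and $n\ge1$, provided the derivatives exist, let
$$
\Delta_n(y)=\frac{f(y)}y-\frac1y\int_0^yf(z)\,dz+\frac1y\sum_{i=1}^n\kappa^i\big(f^{(i-1)}(y)-f^{(i-1)}(0)\big).
$$
Note that $\Delta_1$ involves no derivative. Suprema are over $y\in(0,1]$, which also accounts for the limit at $y=0$. A ratio with an infinite denominator is read as zero, as are the two ratios in the next theorem when $\kappa=1$.

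**Theorem 4.1.** *(a) For every nondecreasing $\phi:[0,1]\to[0,1]$, MetaAd achieves the competitive ratio*
$$
\frac1{1+\sup_y\Delta_1(y)+\frac{\phi(\kappa)}{1-\kappa}} .
$$

*(b) (Theorem 4.2 of [12].) In particular, let $n\ge1$ and suppose that $f^{(i)}>0$ for $1\le i\le n$. Then MetaAd achieves the competitive ratio*
$$
\frac1{1+\kappa^{n+1}R+\sup_y\Delta_n(y)+\frac{\phi(\kappa)}{1-\kappa}},
$$
*where $R=0$ if $f^{(n)}$ is decreasing, and $R$ is the Lipschitz constant of $f^{(n)}$ otherwise.*

The proof, given in Appendix A.1, bounds the loss $P^*-P$ by a function of the final loads alone. Extend $f$ by zero to negative arguments, which keeps it nondecreasing, and define
$$
F(y)=\int_{-\infty}^yf(z)\,dz,\qquad 
p(y)=\begin{cases}f(y),&y\le1-\kappa,\\ 1,&y>1-\kappa.\end{cases}
$$

**Lemma 1 (Loss in terms of final loads).** *On every instance with bid-budget ratio at most $\kappa$, MetaAd satisfies*
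$$
P^*-P\le\sum_uB_u\big(p(y_u)-F(y_u-\kappa)\big).
$$
*Hence it achieves the competitive ratio $1/(1+\gamma)$ for any $\gamma\ge 0$ such that*
$$
p(y)-F(y-\kappa)\le\gamma y\qquad\text{for all }y\in[0,1]. \tag{2}
$$

The two terms in (2) reflect the two effects of large bids.

- **Insufficient budgets.** A node with final load at most $1-\kappa$ could afford every bid, so it competed for every query at a price of at most $f(y_u)$. For the other nodes we use the trivial price one.
- **Outdated prices.** The price of a match is fixed at the load where the match begins. This lags behind the money being spent by at most $\kappa$, which gives the shifted integral $F(y_u-\kappa)$.

### 4.3 Competitive Algorithm Examples

#### 4.3.1 Small Bids

Take $f(y)=(e^y-1)/(e-1)$, which is the rule of [10]. Then $f(y)-F(y)=y/(e-1)$, and $f(y)\le y$ by convexity. Thus $\Delta_1\le\frac1{e-1}+\kappa$, and Theorem 4.1(a) gives the ratio
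$$\Big(\frac e{e-1}+\kappa+\frac{\phi(\kappa)}{1-\kappa}\Big)^{-1},$$
which tends to $1-1/e$ as $\kappa\to0$.

#### 4.3.2 A Piecewise Polynomial Function

In [12], the discounting function is tuned within exponential and quadratic families, and the best choice is left open. Condition (2) can be optimized exactly over all monotone functions. With $[z]_+=\max\{z,0\}$, put
$$
h(y)=\sum_{j\ge1}\frac{[y-(j-1)\kappa]_+^{\,j}}{j!},\qquad 
A=h(1-\kappa)=\sum_{j=1}^{\lfloor1/\kappa\rfloor}\frac{(1-j\kappa)^j}{j!}.
$$

**Corollary 4.2.** *Let $0<\kappa<1$. With $f=\min\{1,h/A\}$, MetaAd achieves the competitive ratio $A/(1+A)$. No discounting function yields a larger ratio through condition (2) or through Theorem 4.1.*

The proof is in Appendix A.2. The ratio tends to $1-1/e$ as $\kappa\to0$. For $\kappa\ge1/2$ it equals $(1-\kappa)/(2-\kappa)$, the bound that Theorem 4.1 gives for the greedy rule $f=0$. For $\kappa<1/2$ it is strictly larger than that bound. At $\kappa=1/3$, for example, it is $13/31$, whereas the tuning in [12] selects the greedy rule and gives $2/5$.

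### 4.4 Extension to OBM with FLM

Under FLM, any node may be matched, and it pays $\bar w_{u,t}=\min\{w_{u,t},b_{u,t-1}\}$. The value (1) still bounds the offline reward. The FLM version of MetaAd in [12] uses the scores $s_{u,t}=\bar w_{u,t}(1-f(y_{u,t-1}))$.

**Theorem 4.3.** *For every $\kappa\in[0,1]$ and every nondecreasing $\phi:[0,1]\to[0,1]$, MetaAd with FLM achieves the competitive ratio*
$$\frac1{1+\sup_y\Delta_1(y)+\phi(\kappa)}.$$

The proof is in Appendix B. This bound implies the FLM bound of [12, Theorem 4.3] whenever $f',\dots,f^{(n)}$ are all nonnegative, as they are for the exponential family used there.

## 5 Conclusion

The guarantee for MetaAd follows from the rule of choosing the largest score and from one integral shifted by $\kappa$. Smoothness of the discounting function plays no role, and the higher-order terms of the original bound are unnecessary.

**Limitations and Future Directions.** Corollary 4.2 is optimal for condition (2). We do not claim that it gives the exact worst-case ratio of MetaAd, or the best ratio of a deterministic algorithm. The shift allows the full lag $\kappa$ throughout each match, although a lag that large can occur only at the end of a match. A finer estimate may therefore improve the ratio.

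## A Proofs of the Results in Section 4

### A.1 Proof of Theorem 4.1

**Proof of Lemma 1.** Let $s_t=\max_us_{u,t}\ge0$. For all $u$ and $t$,
$$
w_{u,t}\le s_t+w_{u,t}\,p(y_u). \tag{3}
$$
This is trivial if $y_u>1-\kappa$, since then $p(y_u)=1$. Otherwise $u$ always has at least $\kappa B_u\ge w_{u,t}$ left, so $s_t\ge w_{u,t}(1-f(y_{u,t-1}))\ge w_{u,t}(1-f(y_u))$. Multiplying (3) by an optimal $x_{u,t}$ of (1) and summing gives
$$
P^*\le\sum_ts_t+\sum_uB_u\,p(y_u). \tag{4}
$$

A skipped query has $s_t=0$. A query matched to $u$ raises its load from some $a$ to $a'=a+w_{u,t}/B_u\le a+\kappa$. Every $z\in[a,a']$ has $f(z-\kappa)\le f(a)$, so
$$
s_t=w_{u,t}-B_u(a'-a)f(a)\le w_{u,t}-B_u\int_a^{a'}f(z-\kappa)\,dz .
$$
The intervals $[a,a']$ of node $u$ tile $[0,y_u]$. Summing over all queries therefore gives
$$
\sum_ts_t\le P-\sum_uB_uF(y_u-\kappa). \tag{5}
$$
Inequalities (4) and (5) prove the first claim. Under (2), it yields $P^*-P\le\gamma\sum_uB_uy_u=\gamma P$. ∎

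**Proof of Theorem 4.1.** (a) If $f(0)>0$, then $\Delta_1(y)\ge f(0)/y-1$ is unbounded and the claimed ratio is zero. The ratio is also zero for $\kappa=1$. So assume $f(0)=0$ and $\kappa<1$. Monotonicity gives
$$
F(y-\kappa)\ge F(y)-\kappa f(y)\qquad\text{and}\qquad p(y)\le f(y)+\frac{\phi(\kappa)}{1-\kappa}\,y. \tag{6}
$$
The second inequality needs checking only for $y>1-\kappa$, where $1-f(y)=\phi(1-y)\le\phi(\kappa)$ and $y/(1-\kappa)>1$. For $y\in(0,1]$, it follows that
$$
p(y)-F(y-\kappa)\le(1+\kappa)f(y)-F(y)+\frac{\phi(\kappa)}{1-\kappa}\,y=\Big(\Delta_1(y)+\frac{\phi(\kappa)}{1-\kappa}\Big)y .
$$
At $y=0$ the left side is zero. Thus (2) holds with $\gamma=\sup_y\Delta_1(y)+\frac{\phi(\kappa)}{1-\kappa}$, which is nonnegative because $F\le f$ on $[0,1]$. Lemma 1 now gives (a).

(b) Since $f'>0$, part (a) applies. For $2\le i\le n$, the assumption $f^{(i)}>0$ gives $f^{(i-1)}(y)\ge f^{(i-1)}(0)$, so $\Delta_n\ge\Delta_1$. As $R\ge0$, the ratio in (b) is at most the ratio in (a). ∎

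### A.2 Proof of Corollary 4.2

The function $h$ is continuous and increasing on $[0,1]$, with $h(0)=0$. Integrating its finitely many nonzero terms gives
$$
h(y)=y+\int_0^{[y-\kappa]_+}h(z)\,dz\qquad(0\le y\le1). \tag{7}
$$
For $f=\min\{1,h/A\}$, we have $p=f\le h/A$ on $[0,1]$, and $f=h/A$ on $[0,1-\kappa]$. By (7),
$$
p(y)-F(y-\kappa)\le\frac{h(y)}A-\frac{h(y)-y}A=\frac yA .
$$
Lemma 1 with $\gamma=1/A$ gives the ratio $A/(1+A)$.

Conversely, suppose that some $f$ satisfies (2) with constant $\gamma$. We show by induction on $k\ge0$ that $p\le\gamma h$ on $[0,\min\{k\kappa,1\}]$. The case $k=0$ is (2) at $y=0$. For $y\le\min\{(k+1)\kappa,1\}$, the induction hypothesis gives $f\le p\le\gamma h$ on $[0,[y-\kappa]_+]$. Hence (2) and (7) give
$$
p(y)\le\gamma y+\gamma\int_0^{[y-\kappa]_+}h(z)\,dz=\gamma h(y).
$$
So $p\le\gamma h$ on $[0,1]$. Letting $y$ decrease to $1-\kappa$ yields $1\le\gamma A$, that is, $1/(1+\gamma)\le A/(1+A)$. By Appendix A.1, every nonzero ratio in Theorem 4.1 is at most one obtained from (2), so it obeys the same bound. ∎

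## B MetaAd for OBM with FLM

**Proof of Theorem 4.3.** As in Appendix A.1, we may assume $f(0)=0$. We claim that (3) holds with $p$ replaced by
$$q(y)=f(y)+\phi(\kappa)\,y.$$
If $\bar w_{u,t}=w_{u,t}$, then $s_t\ge w_{u,t}(1-f(y_u))$, which suffices. Otherwise $y_u>1-\kappa$ and $\bar w_{u,t}=B_u(1-y_{u,t-1})\ge w_{u,t}(1-y_u)$. Since $1-f(y_u)\le\phi(\kappa)$ in this case,
$$
s_t\ge w_{u,t}(1-y_u)\big(1-f(y_u)\big)\ge w_{u,t}\big(1-q(y_u)\big).
$$
This proves the claim, so (4) holds with $q$ in place of $p$.

The proof of (5) applies with the payment $\bar w_{u,t}$ in place of $w_{u,t}$. Combining these two bounds with the first inequality of (6), we obtain
$$
P^*-P\le\sum_uB_u\big(q(y_u)-F(y_u-\kappa)\big)\le\Big(\sup_y\Delta_1(y)+\phi(\kappa)\Big)P. \qquad ∎
$$
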